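# A Short Algebraic Convergence Proof for Calibrated Multi-Task Feature Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated multi-task feature learning combines a square-root loss for each task with a penalty that selects shared features. Gong, Zhou, Fan and Ye solve a strongly convex version of this model by accelerated dual ascent, and they show that the weight matrices converge at the rate $O(1/k)$. Their proof, like the other analyses of the method that we know, rests on a smoothness theorem for the dual function, the descent lemma and a strong duality theorem. In this paper, we give a complete proof that uses none of the three. Both updates of the algorithm clip vectors to balls, and a one-line property of clipping gives one inequality for each update. These two inequalities control the line search, close the duality gap and yield the rate with the original constant. The argument consists of the Cauchy–Schwarz inequality, expansions of squares and one telescoping sum.

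**Keywords:** multi-task learning; calibration; dual ascent; acceleration; elementary proof

## 1. INTRODUCTION

Multi-task feature learning fits several regression problems together, so that they select the same features. When the noise level varies between tasks, the model of Liu et al. [8] calibrates them by leaving each residual norm unsquared. Both the loss and the penalty are then non-smooth. Gong et al. [6] add a squared Frobenius norm and apply FISTA [3] with backtracking to the dual problem. They establish that the dual is smooth (their Theorem 1), quote the $O(1/k^2)$ rate of FISTA (their Theorem 2), and deduce their main convergence result (their Theorem 3):

$$\|W^k-W^\star\|_F\le 2\sqrt{\frac{\beta L}{\lambda_2}}\;\frac{\|\theta^0-\theta^\star\|}{k+1}.$$

The deduction follows Beck and Teboulle [4]. Related analyses appear in [2, 7, 9, 11].

However, much of the work in these proofs is done by imported theorems. Smoothness comes from conjugate duality or from Danskin's theorem. The descent lemma turns smoothness into the quadratic bound needed by the step size rule. A multiplier theorem identifies the primal and dual optimal values. Short proofs of individual parts are available [1, 11, 17], but assembling them leaves all of these stages in place.

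In this paper, we show that the inequalities already needed for the iteration make these stages unnecessary. Specifically: (1) We verify the closed-form weight update by an identity that also gives quadratic growth. Two instances of this growth bound, added together, control the line search. (2) We close the duality gap by analyzing one step of the algorithm started at a dual solution. (3) We obtain all three theorems of [6], numbered as they are there, without relying on any cited result. The bounds cover every starting point and every initial step size.

Section 2 fixes the notation, and Section 3 contains the proof and a comparison with earlier ones. Section 4 gives two examples, and Section 5 concludes.

## 2. PRELIMINARIES

Task $i\in\{1,\dots,m\}$ has data $X_i\in\mathbb R^{n_i\times d}$ and $y_i\in\mathbb R^{n_i}$. Put $n=\sum_i n_i$. A vector $\theta\in\mathbb R^n$ has blocks $\theta_i\in\mathbb R^{n_i}$, and $y$ is the vector with blocks $y_i$. A matrix $W\in\mathbb R^{d\times m}$ has columns $w_i$ and rows $w^j$, and $\|W\|_{1,2}=\sum_j\|w^j\|$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Given $\lambda_1,\lambda_2>0$, the primal problem is to minimize

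$$\mathcal P(W)=\sum_{i=1}^m\|X_iw_i-y_i\|+\lambda_1\|W\|_{1,2}+\frac{\lambda_2}{2}\|W\|_F^2. \tag{1}$$

Let $r(W)\in\mathbb R^n$ have blocks $X_iw_i-y_i$. Set $\sigma=\max_i\sigma_{\max}(X_i)$, where $\sigma_{\max}$ denotes the largest singular value, and set $L=\sigma^2/\lambda_2$. Then

$$\|r(V)-r(W)\|\le\sigma\|V-W\|_F. \tag{2}$$

Define $C=\{\theta\in\mathbb R^n:\|\theta_i\|\le1\text{ for all }i\}$ and

$$f(W,\theta)=\lambda_1\|W\|_{1,2}+\frac{\lambda_2}{2}\|W\|_F^2+\langle\theta,r(W)\rangle, \tag{3}$$

which is affine in $\theta$. The primal and dual objectives are

$$\mathcal P(W)=\max_{\theta\in C}f(W,\theta),\qquad \mathcal D(\theta)=\min_Wf(W,\theta). \tag{4}$$

The first equality holds by Cauchy–Schwarz, and the second defines $\mathcal D$ on all of $\mathbb R^n$. The dual problem is to maximize $\mathcal D$ over $C$.

To *clip* a vector $a$ to radius $\rho>0$ is to replace it by $p=a/\max(1,\|a\|/\rho)$. The remainder $a-p$ is a nonnegative multiple of $p$, and it is zero unless $\|p\|=\rho$. Hence

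$$\|p\|\le\rho,\qquad \langle p,a-p\rangle=\rho\|a-p\|. \tag{5}$$

## 3. ALGORITHM AND CONVERGENCE ANALYSIS

### 3.1 Analysis of Accelerated Dual Ascent

We treat the weight update first and the dual update second. Let $U(\theta)=[X_1^T\theta_1,\dots,X_m^T\theta_m]$. Clip each row of $-U(\theta)$ to radius $\lambda_1$, call the result $S(\theta)$, and put

$$W(\theta)=\frac{-U(\theta)-S(\theta)}{\lambda_2}. \tag{6}$$

This is the row-wise soft thresholding formula in [6, Eq. (19)].

**Lemma 1.** *For all $W\in\mathbb R^{d\times m}$ and $\theta,\nu\in\mathbb R^n$, we have $\mathcal D(\theta)=f(W(\theta),\theta)$ and*

$$f(W,\theta)-\mathcal D(\theta)\ge\frac{\lambda_2}{2}\|W-W(\theta)\|_F^2, \tag{7}$$

$$0\le f(W(\nu),\theta)-\mathcal D(\theta)\le\frac L2\|\theta-\nu\|^2. \tag{8}$$

*Proof.* In Eq. (3), write $\langle\theta,r(W)\rangle=\langle U(\theta),W\rangle-\langle\theta,y\rangle$ and substitute $U(\theta)=-S(\theta)-\lambda_2W(\theta)$. This gives

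$$
\begin{aligned}
f(W,\theta)={}&\big[\lambda_1\|W\|_{1,2}-\langle S(\theta),W\rangle\big]+\frac{\lambda_2}{2}\|W-W(\theta)\|_F^2\\
&-\frac{\lambda_2}{2}\|W(\theta)\|_F^2-\langle\theta,y\rangle.
\end{aligned} \tag{9}
$$

By Eq. (5), applied to each row, the bracket is nonnegative and vanishes at $W=W(\theta)$. The second line does not depend on $W$. So $W(\theta)$ is a minimizer and Eq. (7) holds.

Next, let $e=\|W(\nu)-W(\theta)\|_F$. By Eqs. (3) and (2),

$$
\begin{aligned}
&\big[f(W(\nu),\theta)-\mathcal D(\theta)\big]+\big[f(W(\theta),\nu)-\mathcal D(\nu)\big]\\
&\qquad=\langle\theta-\nu,\;r(W(\nu))-r(W(\theta))\rangle\le\sigma e\|\theta-\nu\|.
\end{aligned} \tag{10}
$$

Each bracket is at least $\lambda_2e^2/2$ by Eq. (7). The first is therefore nonnegative and at most $\sigma e\|\theta-\nu\|-\lambda_2e^2/2\le\frac L2\|\theta-\nu\|^2$. □

**Theorem 1.** *The matrix $W(\theta)$ is the only minimizer of $f(\cdot,\theta)$. The function $\mathcal D$ is differentiable, and its gradient $\nabla\mathcal D(\theta)=r(W(\theta))$ is $L$-Lipschitz.*

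*Proof.* Uniqueness follows from Eq. (7). Since

$$f(W(\nu),\theta)=\mathcal D(\nu)+\langle r(W(\nu)),\theta-\nu\rangle, \tag{11}$$

Eq. (8) shows that $\nabla\mathcal D(\nu)=r(W(\nu))$. Eqs. (7) and (10) give $\lambda_2e^2\le\sigma e\|\theta-\nu\|$, so $\|r(W(\nu))-r(W(\theta))\|\le\sigma e\le L\|\theta-\nu\|$. □

**Remark 1.** *Theorem 1 is a by-product. It identifies the direction $r(W(\nu))$ used below with the gradient in [6], and it plays no other part in the convergence proof.*

A *step* from $\nu\in\mathbb R^n$ with parameter $\eta>0$ produces the point

$$\theta^+=\nu+\frac1\eta\,r(W(\nu))\quad\text{with each block clipped to radius }1, \tag{12}$$

which lies in $C$. The step is *accepted* if

$$f(W(\nu),\theta^+)-\mathcal D(\theta^+)\le\frac\eta2\|\theta^+-\nu\|^2. \tag{13}$$

In view of Eq. (11), these are the projection and the line search test in [6, Eqs. (20), (21)].

> **Algorithm 1** (accelerated dual ascent [6]).
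>
> Choose $\theta^0\in\mathbb R^n$, $\eta_0>0$ and $\beta>1$. Set $\theta^{-1}=\theta^0$ and $t_0=0$. For $k=1,2,\dots$:
>
> 1. Set $t_k=\frac12\big(1+\sqrt{1+4t_{k-1}^2}\big)$ and $\nu^k=\theta^{k-1}+\frac{t_{k-1}-1}{t_k}(\theta^{k-1}-\theta^{k-2})$.
> 2. Let $\eta_k$ be the first of $\eta_{k-1},\beta\eta_{k-1},\beta^2\eta_{k-1},\dots$ for which the step from $\nu^k$ is accepted.
> 3. Let $\theta^k$ be the result of that step, and set $W^k=W(\theta^k)$.

The pseudocode in [6] writes $\theta^k$ for both the input and the output of iteration $k$. We reserve it for the output, as in [3]. Taking $t_0=0$ changes no iterate, because $t_1=1$ and $\nu^1=\theta^0$ in both versions.

The recursion gives $t_k^2-t_k=t_{k-1}^2$ and $t_k\ge t_{k-1}+\frac12$, so $t_k\ge(k+1)/2$ for $k\ge1$. By Eq. (8), every step with $\eta\ge L$ is accepted. The line search therefore terminates, and it only ever increases a parameter that is below $L$. Thus

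$$\eta_{k-1}\le\eta_k\le\bar\eta:=\max(\eta_0,\beta L). \tag{14}$$

The bounds in [6] are printed with $\bar\eta=\beta L$, which tacitly assumes $\eta_0\le\beta L$. Section 4.2 shows that they cannot hold in that form for all $\eta_0$.

**Lemma 2.** *If the step from $\nu$ to $\theta^+$ with parameter $\eta$ is accepted, then for all $\gamma\in C$,*

$$f(W(\nu),\gamma)-\mathcal D(\theta^+)\le\frac\eta2\big(\|\gamma-\nu\|^2-\|\gamma-\theta^+\|^2\big). \tag{15}$$

*Proof.* Let $V=W(\nu)$, and let $q=\nu+r(V)/\eta-\theta^+$ be the remainder after clipping. By Eq. (5), $\langle\gamma_i,q_i\rangle\le\|q_i\|=\langle\theta_i^+,q_i\rangle$ for each block. Hence $\langle\gamma-\theta^+,q\rangle\le0$, that is,

$$f(V,\gamma)-f(V,\theta^+)\le\eta\langle\gamma-\theta^+,\theta^+-\nu\rangle.$$

Add Eq. (13), and expand $\|(\gamma-\theta^+)+(\theta^+-\nu)\|^2$. □

**Theorem 2.** *Let $\theta^\star$ be any dual solution. For every $k\ge1$, Algorithm 1 satisfies*

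$$\mathcal D(\theta^\star)-\mathcal D(\theta^k)\le\frac{2\bar\eta\,\|\theta^0-\theta^\star\|^2}{(k+1)^2}.$$

*Proof.* We use the classical potential of [3, 12], arranged as in Tseng [16]. For $k\ge0$, put

$$\delta_k=\mathcal D(\theta^\star)-\mathcal D(\theta^k),\qquad z^k=\theta^\star+(t_k-1)\theta^{k-1}-t_k\theta^k.$$

Fix $k\ge1$ and let $\gamma=(1-1/t_k)\theta^{k-1}+\theta^\star/t_k$. This point lies in $C$: it is $\theta^\star$ when $k=1$, and otherwise it is a convex combination of points of $C$. The definitions give

$$t_k(\gamma-\theta^k)=z^k,\qquad t_k(\gamma-\nu^k)=z^{k-1}. \tag{16}$$

Since $f(W(\nu^k),\cdot)$ is affine and is everywhere at least $\mathcal D$,

$$f(W(\nu^k),\gamma)-\mathcal D(\theta^k)\ge\delta_k-(1-1/t_k)\delta_{k-1}. \tag{17}$$

Insert Eqs. (16) and (17) into Eq. (15), and multiply by $2t_k^2/\eta_k$:

$$\frac{2}{\eta_k}\big(t_k^2\delta_k-t_{k-1}^2\delta_{k-1}\big)\le\|z^{k-1}\|^2-\|z^k\|^2.$$

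Here $\eta_k\ge\eta_{k-1}$ and $t_{k-1}^2\delta_{k-1}\ge0$ (this term is zero when $k=1$). So $E_k=2t_k^2\delta_k/\eta_k+\|z^k\|^2$ is nonincreasing, and $2t_k^2\delta_k/\eta_k\le E_0=\|\theta^0-\theta^\star\|^2$. Now use $t_k\ge(k+1)/2$ and $\eta_k\le\bar\eta$. □

The main theorem follows by using each lemma once more.

**Theorem 3.** *Let $W^\star$ and $\theta^\star$ be any primal and dual solutions. For every $k\ge1$, Algorithm 1 satisfies*

$$\|W^k-W^\star\|_F\le2\sqrt{\frac{\bar\eta}{\lambda_2}}\;\frac{\|\theta^0-\theta^\star\|}{k+1},$$

*where $\bar\eta=\beta L$ whenever $\eta_0\le\beta L$.*

*Proof.* Take one step from $\nu=\theta^\star$ with any $\eta>L$. It is accepted, so Eq. (15) with $\gamma=\theta^\star$ gives

$$0\le\mathcal D(\theta^\star)-\mathcal D(\theta^+)\le-\frac\eta2\|\theta^\star-\theta^+\|^2.$$

Thus $\theta^+=\theta^\star$, and the right side of Eq. (15) vanishes for every $\gamma\in C$. By Eq. (4), this says that $\mathcal P(W(\theta^\star))\le\mathcal D(\theta^\star)$. For any $\theta\in C$, Eq. (7) now gives

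$$\mathcal D(\theta)+\frac{\lambda_2}{2}\|W^\star-W(\theta)\|_F^2\le f(W^\star,\theta)\le\mathcal P(W^\star)\le\mathcal P(W(\theta^\star))\le\mathcal D(\theta^\star). \tag{18}$$

Set $\theta=\theta^k$ and apply Theorem 2. □

**Remark 2.** *With $\theta=\theta^\star$, Eq. (18) yields $W^\star=W(\theta^\star)$ and $\mathcal P(W^\star)=\mathcal D(\theta^\star)$. Strong duality and uniqueness of the primal solution are therefore consequences of the proof.*

### 3.2 Discussion

The proof in [6] invokes the duality between strong convexity and smoothness [15, Proposition 12.60], the inversion rule for subdifferentials [14, Corollary 23.5.1], strong duality, and the FISTA theorem [3, Theorem 4.4]. Kim and Fessler [7] also work with conjugates. Necoara and Patrascu [11] and Lu and Johansson [9], who treat constrained problems, use Danskin's theorem and the existence of Lagrange multipliers.

The shortest earlier route that we know combines three later treatments. These are Zhou's proof of the smoothness theorem [17], the FISTA calculation of Bauschke and Moursi [1, Appendix A], and the primal error bound of [11, Lemma 2.2]. The second takes its one-step inequality from [2, Theorem 10.16], and the third presupposes strong duality. Table 1 compares that route with ours.

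**Table 1: What is needed for the primal rate.**

| Stage | Earlier route | This paper |
|---|---|---|
| Lipschitz dual gradient | Conjugates and subdifferential inversion | Not needed |
| Step size bound | Descent lemma, by integrating that gradient | Eq. (7), used twice |
| Zero duality gap | Multiplier theorem, by separation | Eq. (15) at $\nu=\theta^\star$ |
| Weight formula and quadratic growth | Separate optimality arguments | One identity, Eq. (9) |
| One-step inequality | Proximal gradient lemma | Eq. (5) and the acceptance test |
| Telescoping | Classical potential | The same potential |

The earlier route also needs quadratic growth and a one-step inequality, so the first three stages are removed without adding a new tool. What makes this possible is keeping $f(W(\nu),\gamma)$ in Eq. (15). The version used in [1] has the smaller quantity $\mathcal D(\gamma)$ in its place, and at $\nu=\theta^+=\theta^\star$ it only restates dual optimality. With $f$ retained, the maximum over $\gamma$ is a primal value, and the same inequality closes the gap.

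The individual devices have precedents. Eq. (5) is Moreau's decomposition [10] for the Euclidean norm. Adding two optimality inequalities, as in Eq. (10), is the idea of Nesterov's smoothing theorem [13, Theorem 1]. Devolder et al. [5] use two-sided bounds like Eq. (8) in place of smoothness, including for functions defined by an inner optimization. Retaining the linearization in the one-step inequality follows Tseng [16]; see also [11, Theorem 4.1]. That solutions are fixed points of the projected gradient map is classical, and converting the dual gap into a distance by quadratic growth is the idea used in [4]. Our contribution is the reduction of the whole analysis, duality included, to Eqs. (7) and (15), each obtained directly from Eq. (5).

## 4. EXAMPLES

### 4.1 Zero Responses

Let $y=0$. Then $W^\star=0$, and Eq. (9) gives $\mathcal D(\theta)=-\frac{\lambda_2}{2}\|W(\theta)\|_F^2$, whose maximum is $\mathcal D(0)=0$. Hence

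$$\mathcal D(\theta^\star)-\mathcal D(\theta^k)=\frac{\lambda_2}{2}\|W^k-W^\star\|_F^2.$$

On these instances, Theorems 2 and 3 are the same statement. Any proof of the primal bound must therefore establish the accelerated dual rate for them.

### 4.2 Dependence on the Initial Step Size

Take $m=d=n_1=1$, $X_1=1$, $y=0$, $\lambda_1=\frac12$, $\lambda_2=1$ and $\theta^0=1$. Then $L=1$ and $W^\star=0$, and we may take $\theta^\star=0$. If $\eta_0\ge1$, every step is accepted with $\eta_k=\eta_0$.

Fix $k$ with $k+1>4\sqrt\beta$. By induction on the iterations, $\theta^k\to1$ as $\eta_0\to\infty$. Consequently

$$|W^k-W^\star|\to\frac12>\frac{2\sqrt\beta}{k+1}.$$

The bound with $\beta L$ thus fails for large $\eta_0$. The constant $\bar\eta$ in Theorem 3 is valid for every $\eta_0$, and it equals the constant of [6] whenever $\eta_0\le\beta L$.

## 5. CONCLUSIONS

We have proved the convergence theorem of Gong et al. from two inequalities, one for each update of their algorithm. The inequality for the weight update bounds the line search and converts dual error into primal distance. The inequality for the dual update gives the accelerated rate along the iterates and closes the duality gap at a solution. Smoothness of the dual and strong duality, which earlier proofs take as inputs, follow as by-products.
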